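# Exact worst-case Hellinger rates for greedy and maximum likelihood mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Let the target distribution be a mixture over a family $\Phi$, with Li's complexity constant bounded. Greedy $k$-component mixtures for K-divergence are known to approximate it at Hellinger rate $k^{-1/2}$. We show that this guarantee does not extend to I-divergence, even if some member of $\Phi$ has bounded I-divergence from the target. Under these assumptions the worst-case Hellinger rate is exactly $k^{-1/4}$, both for the Li–Barron algorithm with optimal weights and for the population maximum likelihood $k$-component mixture. With Barron's weights or equal weights, the worst-case error does not tend to zero. We also determine, up to absolute constants, the worst-case errors of the skewed K-divergence algorithm for all three weight rules and every skew parameter in $(0,1/2]$. In particular, the factor $\log k$ for equal weights is necessary, even for a two-component target.

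## 1 Introduction

The greedy approximation theorem of Jones [1992], developed for neural networks by Barron [1993], was carried over to mixtures by Li [1999] and Li and Barron [1999]. Adding one component at a time to maximize expected log likelihood gives I-divergence error of order $1/k$, provided that density ratios within the family are bounded. Brinda [2018] and Lardy, Grünwald and Harremoës [2023] replaced this condition by an integrability condition on log density ratios. Chiu Chong, Nguyen and Nguyen [2024] avoided lower bounds on the densities by adding a fixed density inside the logarithm.

Our starting point is the manuscript [K], which mixes a fraction $\lambda$ of the target into the logarithm. The criterion becomes a skewed K-divergence, and the only quantity that must be finite is Li's complexity constant $c^2$. The resulting bound on K-divergence, and hence on squared Hellinger distance, has order $c^2\log(1/\lambda)/k$. Equal weights cost a further factor $\log k$.

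It is natural to ask whether the modification is needed when Hellinger distance is the goal, since that distance stays finite when a density vanishes. We show that it is needed. At $\lambda=0$, with bounded complexity and bounded initial I-divergence, the worst-case Hellinger exponent for optimal weights falls from $1/2$ to exactly $1/4$. Maximizing the likelihood over all $k$ components at once gives the same exponent. For $0<\lambda\le1/2$ we find the exact worst-case order for each weight rule. The bound of [K] is sharp for Barron's weights. With optimal weights, $\log(1/\lambda)$ in the squared Hellinger bound improves to its square root. With equal weights, the product of the two logarithms improves to their sum.

Earlier lower bounds for algorithms of this type, such as those of Canon and Cullum [1968] and Jaggi [2013], show that the rate $1/k$ for a quadratic objective is essentially unimprovable. The fragility of likelihood under Hellinger loss is also familiar; see Baraud, Birgé and Sart [2017]. To our knowledge, neither the exponent $1/4$ nor the separation between the weight rules has been established before.

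All proofs are collected after Section 2.

## 2 Limits of approximation by greedy mixtures

Let $\Phi=\{\phi_\gamma:\gamma\in\Gamma\}$ be a jointly measurable family of probability densities, and let $Q$ be a probability measure on $\Gamma$. We call $(\Phi,Q)$ a *problem*. Throughout, its target $P$ is the mixture with density $f=\int\phi_\gamma\,dQ(\gamma)$. Its *complexity* is

$$c_Q^2(P):=\mathbb E_{X\sim P}\frac{\int\phi_\gamma^2(X)\,dQ(\gamma)}{f^2(X)}\ge1 .$$

We write $D$ for I-divergence and $d_H^2(P,G)=\int(\sqrt f-\sqrt g)^2$, so that $d_{TV}\le d_H$. The skewed K-divergence [Nielsen, 2010] is

$$D_{K,\lambda}(P\|G):=D(P\,\|\,\lambda P+(1-\lambda)G).$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

A sequence $P_1,P_2,\dots$ is *$\lambda$-greedy* if its densities satisfy

$$p_j=(1-\alpha_j)p_{j-1}+\alpha_j\phi_{\gamma_j},\qquad \alpha_1=1,$$

where $\gamma_j$ minimizes $D_{K,\lambda}(P\|P_j)$. *Barron's weights* are $\alpha_j=2/(j+1)$, and *equal weights* are $\alpha_j=1/j$. With *optimal weights*, $\alpha_j\in[0,1]$ is optimized together with $\gamma_j$. The case $\lambda=0$ is the Li–Barron algorithm. Our upper bounds apply whenever the minimizers exist. In our examples they do exist, and ties may be broken arbitrarily.

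For $\lambda>0$, Theorem 2.1 of [K] states that

$$D_{K,\lambda}(P\|P_k)\le \frac{\log(3\sqrt e/\lambda)\,c_Q^2(P)}{k}$$

with Barron's or optimal weights. With equal weights its bound is $(1+\log k)\log(2\sqrt e/\lambda)\,c_Q^2(P)/k$. Both become vacuous as $\lambda\to0$. The following inequality survives at $\lambda=0$.

**Lemma 2.1.** *Suppose $c_Q^2(P)\le C$, and let $G$ have density $g$ with $D(P\|G)<\infty$. Then*

$$\sup_{\alpha\in[0,1],\,\gamma\in\Gamma}\mathbb E_P\log\frac{(1-\alpha)g+\alpha\phi_\gamma}{g}\ \ge\ \frac{d_H^4(P,G)}{16C}.$$

Thus an iterate is accurate if the next step gains little. This alone does not control a prescribed iterate, because neither the gains nor the Hellinger errors need be monotone. The main step in our upper bounds is to show that one small gain controls every later iterate.

**Theorem 2.2.** *Suppose $c_Q^2(P)\le C$ and $k\ge2$. Let $P_1,\dots,P_k$ be $0$-greedy with optimal weights, with $D(P\|P_1)<\infty$. Then*

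$$d_H^4(P,P_k)\lesssim C\min_{1\le j<k}\big\{D(P\|P_j)-D(P\|P_{j+1})\big\}.$$

For lower bounds, we add decoys to the family. Each decoy improves the likelihood greatly on a very small set, and all decoys make the same error on the bulk of the space.

**Lemma 2.3.** *Let $k\ge C\ge4$, $0<\lambda\le1/2$ and $L=\log(1/\lambda)$. For each weight rule there is a problem with a finite sample space, a finite family and complexity at most $C$, which has the following properties with $m=C/(160000\,k)$.*

1. *Some member of the family has $D_{K,\lambda}\le mL+1/2$.*
2. *Every $k$-component mixture has $D_{K,\lambda}\gtrsim mL$ and $d_H^2\gtrsim m$.*
3. *The $\lambda$-greedy mixture has $d_{TV}^2(P,P_k)\gtrsim\min\{1,m\sqrt L\}$ for optimal weights, and $d_{TV}^2(P,P_k)\gtrsim\min\{1,mL\}$ for Barron's or equal weights.*

We can now settle the unmodified criterion. A *maximum likelihood $k$-component mixture* is a minimizer of $D(P\|\cdot)$ over all mixtures with at most $k$ components.

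**Theorem 2.4.** *Let $k\ge C\ge4$ and $\Delta\ge1$. Take suprema over all problems of complexity at most $C$ in which some member of the family has I-divergence at most $\Delta$ from $P$. If $P_k$ is $0$-greedy with optimal weights, then*

$$\sup d_H(P,P_k)\asymp\min\Big\{1,\Big(\frac{C\Delta}{k}\Big)^{1/4}\Big\}.$$

*The same holds if $P_k$ is a maximum likelihood $k$-component mixture. If instead $P_k$ is $0$-greedy with Barron's or equal weights, then $\sup d_H(P,P_k)\asymp1$. The statements about greedy mixtures also hold for $d_{TV}$.*

On every one of these problems, the $\frac12$-greedy algorithm with optimal weights has Hellinger error $\lesssim\sqrt{C/k}$.

The worst problem in Theorem 2.4 depends on $k$. For a single problem, the monotone lower bounds that can occur are described exactly, up to scaling, by fourth-power summability.

**Theorem 2.5.** *Every $0$-greedy sequence with optimal weights satisfies*

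$$\sum_{k\ge1}d_H^4(P,P_k)\le16\,c_Q^2(P)\,D(P\|P_1)$$

*when both factors on the right are finite. Conversely, let $1\ge\epsilon_1\ge\epsilon_2\ge\dots>0$ with $\sum\epsilon_k^4<\infty$. There is a problem with complexity at most $5$ and $D(P\|P_1)<\infty$ on which this algorithm has $d_H(P,P_k)\ge\epsilon_k/5$ for every $k$.*

Equal weights have a second weakness, which persists for ordinary K-divergence. At step $j$ the algorithm can be led to accept a component that wastes mass of order $1/j$, and these losses accumulate.

**Lemma 2.6.** *For every integer $M\ge1$ there is a problem of complexity $2M$, whose target has $2M$ components, with the following property. For all $0<\lambda\le1/2$ and $k\ge M$, the $\lambda$-greedy mixture with equal weights satisfies*

$$\min\big\{d_H^2(P,P_k),\,2D_{K,\lambda}(P\|P_k)\big\}\ge\frac{M\log(k/M)}{64k}.$$

The construction makes the algorithm follow a prescribed list of components. Grünewälder [2022] used a construction in this spirit to slow down kernel herding.

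**Theorem 2.7.** *Let $k\ge C\ge4$, $0<\lambda\le1/2$ and $L=\log(1/\lambda)$. Over problems of complexity at most $C$, the worst-case errors have the following orders, up to absolute constants.*

| $k$-component mixture | $D_{K,\lambda}$ | $d_H^2$ |
|---|---|---|
| Best for the column's loss | $CL/k$ | $C/k$ |
| $\lambda$-greedy, optimal weights | $CL/k$ | $\min\{1,\ C\sqrt L/k\}$ |
| $\lambda$-greedy, Barron's weights | $CL/k$ | $\min\{1,\ CL/k\}$ |
| $\lambda$-greedy, equal weights | $C(L+\log(k/C))/k$ | $\min\{1,\ C(L+\log(k/C))/k\}$ |

The upper bounds $CL/k$ are from [K], and the upper bound $C/k$ is Maurey's sampling argument [Pisier, 1981]. We include their short proofs.

These are results about approximation over arbitrary families, and the families in the lower bounds are specially constructed. We do not claim the same behavior for Gaussian location mixtures. When their mixing distributions lie in a fixed compact set, I-divergence and squared Hellinger distance are comparable [Jia, Polyanskiy and Wu, 2023].

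## Proofs

We write $\mathbb E$ for expectation under $P$ and describe each density by its ratio to $f$. Components have ratios $s=\phi_\gamma/f$, with $\mathbb E_Qs=1$. Put $N=\mathbb E_Qs^2\ge1$, so that $\mathbb EN=c_Q^2(P)$. Define

$$q(x)=(\sqrt x-1)^2,\qquad\psi(x)=x-1-\log x .$$

Since $\psi(x)=q(x)+2\psi(\sqrt x)$, and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$,

$$q\le\psi\ \text{ on }(0,\infty),\qquad\psi\le3q\ \text{ on }[1/4,\infty).\tag{1}$$

A density with ratio $t$ has $\mathbb Et\le1$. Its squared Hellinger distance from $P$ is

$$h(t):=2-2\mathbb E\sqrt t=\mathbb Eq(t)+1-\mathbb Et,$$

and its I-divergence is $\mathbb E\psi(t)+1-\mathbb Et\ge h(t)$.

As observed in [K], the $\lambda$-greedy algorithm is the $0$-greedy algorithm for the *lifted* family with ratios $\tilde s=\lambda+(1-\lambda)s$. Lifting preserves the target and does not increase $N$. For $\lambda\le1/2$ we have $|\sqrt{\tilde t}-1|\ge|\sqrt t-1|/4$, and so

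$$h(t)\le16\,h(\tilde t).\tag{2}$$

If $v$ is the average of $n$ independent draws of $s$ from $Q$, then $q(v)\le(v-1)^2$ shows that $h(v)$ has mean at most $\mathbb EN/n$. Hence

$$\text{some $n$-component mixture $v$ has } h(v)\le c_Q^2(P)/n.\tag{3}$$

Finally, on a countable sample space,

$$c_Q^2(P)\le\sum_x\ \sup_{\gamma\in\operatorname{supp}Q}\phi_\gamma(x).\tag{4}$$

***Proof of Lemma 2.1.*** Let $t=g/f$ and $\epsilon>0$. By $\log(1+x)\ge x/(1+x)$ and Jensen's inequality for the probability measure $s\,dQ$,

$$\mathbb E_Q\log(1+\epsilon s/t)\ge\mathbb E_Q\frac{\epsilon s}{t+\epsilon s}\ge\frac{\epsilon}{t+\epsilon N}.$$

Apply $1/y\ge2a-a^2y$ with $a=2/(1+t)$. Since $2a-a^2t=a^2$, this gives $1/(t+\epsilon N)\ge a^2-4\epsilon N$. Moreover,

$$a^2\ge2a-1=2-t+\frac{(t-1)^2}{1+t}\ge2-t+q(t).$$

With $\alpha=\epsilon/(1+\epsilon)$, the $Q$-average of the gain is therefore at least

$$\epsilon\,(1+h(t)-4\epsilon C)-\log(1+\epsilon)\ge\epsilon h(t)-4\epsilon^2C.$$

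Take $\epsilon=h(t)/(8C)$; the case $h(t)=0$ is trivial. ∎

***Proof of Theorem 2.2.*** Write $t_i=(1-\alpha_i)t_{i-1}+\alpha_is_i$ for the iterates. Put $h_i=h(t_i)$, $g_i=\mathbb E\log(t_{i+1}/t_i)$ and $R_i=t_{i-1}/t_i$.

Every mixture between $t_{i-1}$ and $t_i$ was available at step $i$, so $\mathbb E\log(1+\epsilon(R_i-1))\le0$ for $0<\epsilon\le1$. Divide by $\epsilon$ and let $\epsilon\downarrow0$. Monotone convergence gives $\mathbb ER_i\le1$, and hence

$$\mathbb E\psi(R_i)\le g_{i-1}.\tag{5}$$

We first prove that, for an absolute constant $A\ge1$, all $j<k$ and all $0<\theta\le1/4$,

$$h_k+\sum_{i=j}^{k-1}(g_i-g_j)\le Ah_j\log\frac1\theta+A\theta\Big(\sum_{i=j}^{k-1}g_i+\max_{j\le i\le k}h_i\Big).\tag{6}$$

The idea is to try each later component at time $j$, with $\theta$ times its final weight. Put $t=t_j$, $u=t_k$ and

$$w_i=\frac{t_i}{t},\qquad v_i=\min\{w_i-1,1\},\qquad\rho_i=\prod_{l=i+1}^k(1-\alpha_l).$$

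For $j<i\le k$, which is the range of the unmarked sums below, put

$$\beta_i=\alpha_i\rho_i=\rho_i-\rho_{i-1},\qquad\delta_i=\beta_i\Big(\frac{s_i}{t}-1\Big)=\rho_i(w_i-1)-\rho_{i-1}(w_{i-1}-1).$$

Then $\sum\beta_i\le1$. Let $\Lambda=\sum\log(1+\theta\delta_i)$. Each $t(1+\theta\delta_i)$ was available at step $j+1$, so

$$\mathbb E(\log w_k-\Lambda)\ge\sum_{i=j}^{k-1}(g_i-g_j).\tag{7}$$

We claim that pointwise, for an absolute constant $A_0$,

$$\begin{aligned}\log w_k-\Lambda\le{}&(1-\theta)(u-t)-q(u)+A_0\,q(t)\log(1/\theta)\\&+A_0\theta\Big(q(u)+\sum\psi(R_i)+\sum\beta_iq(t_{i-1})\Big).\end{aligned}\tag{8}$$

*Suppose $t<1/4$.* We have $1+\theta\delta_i\ge(1-\theta\beta_i)(1+\theta\beta_is_i/t)$ and $w_k=\rho_j+\sum\beta_is_i/t$. Therefore

$$e^\Lambda\ge(1-\theta)\Big(1+\theta\sum\beta_is_i/t\Big)\ge\theta w_k/2,$$

and the left side of (8) is at most $\log(2/\theta)$. From $u-q(u)\ge-1$ and $u\le2q(u)+2$ we get $(1-\theta)(u-t)-q(u)\ge-2-2\theta q(u)$. Since $q(t)\ge1/4$, (8) follows.

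*Suppose $t\ge1/4$.* Let

$$a_i=\rho_iv_i-\rho_{i-1}v_{i-1}=\rho_i(v_i-v_{i-1})+\beta_iv_{i-1},$$

so that $\sum a_i=v_k$. If $w_{i-1}\le2$, then $\delta_i\ge a_i\ge-2$, so $\log(1+\theta\delta_i)\ge\theta a_i-\theta^2a_i^2$. If $w_{i-1}>2$, then $v_{i-1}=1$ and $a_i\le\beta_i$, while $\log(1+\theta\delta_i)\ge-2\theta\beta_i$. In both cases,

$$\log(1+\theta\delta_i)\ge\theta\,(a_i-a_i^2-3\beta_iv_{i-1}^2).$$

Also $|v_i-v_{i-1}|\le2(1-\min\{R_i,1/R_i\})\le4\sqrt{q(R_i)}$. Thus $a_i^2\le32\psi(R_i)+2\beta_iv_{i-1}^2$, and

$$\Lambda\ge\theta v_k-32\theta\sum\psi(R_i)-5\theta\sum\beta_iv_{i-1}^2.\tag{9}$$

Next, for $j\le i\le k$,

$$v_i^2+|t_i-t-v_i|\lesssim q(t)+q(t_i).\tag{10}$$

Indeed, if $t,t_i\in[3/4,5/4]$, then $v_i=(t_i-t)/t$ and $t_i-t-v_i=(t_i-t)(t-1)/t$. Otherwise $q(t)+q(t_i)\gtrsim1+t+t_i$, while $|v_i|\le1$. Finally, (1) gives $\log w_k\le u-t+3q(t)-q(u)$. Together with (9) and (10), this proves (8).

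The first two terms on the right of (8) have total expectation at most $h_j-(1-\theta)h_k$. Taking expectations and using (5) and (7) proves (6).

Now put $x_i=\sqrt{g_i/C}$, so that $h_i\le4Cx_i$ by Lemma 2.1. Suppose that $x_j=\min_{j\le i<k}x_i$, and let

$$n=k-j,\qquad X=\sum_{i=j}^{k-1}(g_i-g_j),\qquad H=\max_{j\le i\le k}h_i.$$

The summands of $X$ are nonnegative. Applying (6) with every endpoint in $(j,k]$ gives

$$X+H\le2Ah_j\log(1/\theta)+2A\theta\,(ng_j+X+H).$$

Take $\theta=(4A)^{-1}(1+nx_j)^{-1/2}$, absorb $X+H$ on the left, and use $\log(1/\theta)\le1/\theta$. For an absolute constant $A_1$, we obtain

$$\frac{h_k}{C}+\sum_{i=j}^{k-1}(x_i^2-x_j^2)\le A_1x_j\sqrt{1+nx_j}.\tag{11}$$

It remains to shorten the interval. Let $y=\min_{i<k}x_i$. We must show $h_k\lesssim Cy$, which is trivial if $y\ge1$. Otherwise let $j_0$ attain the minimum, and write $n_r=k-j_r$ and $y_r=x_{j_r}$. As long as $n_ry>1$, choose $j_{r+1}$ to minimize $x_i$ over the last $\lfloor n_r/2\rfloor$ indices below $k$. There are at least $n_r/3$ such indices, so (11) gives

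$$y_{r+1}^2\le y_r^2\big(1+5A_1(n_ry)^{-1/2}\big).$$

Since $n_{r+1}\le n_r/2$, the process stops at some $r_*$, and $\sum_{r<r_*}(n_ry)^{-1/2}\le\sum_{l\ge0}2^{-l/2}$. Hence $y_{r_*}\lesssim y$ and $n_{r_*}y_{r_*}\lesssim1$. Applying (11) at $j_{r_*}$ gives $h_k\lesssim Cy$. ∎

***Proof of Lemma 2.3.*** Let $n=8k$ and $b=10^4$, so that $m=C/(2nb)\le10^{-5}$. We will choose an integer $1\le M\le C/2$ and a number $0<\eta\le1/4$.

The sample space has a *bulk* $\{1,\dots,M\}\times\{-1,1\}$, with points $(a,\zeta)$, and a *tail* consisting of $n$ blocks of $b$ points. The target spreads mass $1-m$ uniformly on the bulk and mass $m$ uniformly on the tail. There are two kinds of components.

- A *true component* has ratio $M$ on the two bulk points with a given $a$, ratio $nb$ at one tail point, and ratio zero elsewhere.
- A *decoy* has ratio $1+\eta\zeta$ on the bulk, ratio $n$ on one block, and ratio zero elsewhere.

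Let $Q$ be uniform on the true components. Its mixture is $P$, and its complexity is $(1-m)M+mnb\le C$.

A decoy has $D_{K,\lambda}\le mL+\eta^2$, which proves part 1. Every $k$-component mixture vanishes on at least $7/8$ of the tail. Since $\psi(\lambda)\ge L/4$, part 2 follows.

For part 3, put $\kappa=(1-\lambda)/\lambda\ge1$. Up to an additive constant, the tail contributes $\mathbb E[\log(1+\kappa t);\text{tail}]$ to the objective $\mathbb E\log\tilde t$. We will use $\log(1+\kappa x)\le L+\log(1+x)$. A mixture that puts total weight $\beta$ on decoys has $d_{TV}\ge\beta\eta/4$, as is seen from the event $\{\zeta=1\}$.

*Optimal weights.* Take $M=\lfloor C/2\rfloor\ge2$ and $\eta^2=\min\{10^{-4},m\sqrt L\}$. We show by induction that for $j\le k$, $P_j$ is an equal mixture of $j$ distinct decoys. At the first step, gains are measured from the function equal to $1+\eta\zeta$ on the bulk and zero on the tail.

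Adding a decoy leaves the bulk unchanged. By strict concavity, the best such step adds a new decoy with weight $1/j$. The tail contribution is then $T(j)=(mj/n)\log(1+\kappa n/j)$. This function is concave, so the gain is at least

$$T'(j)\ge\frac mn\big(\log(1+8\kappa)-1\big)\ge\frac{mL}{n}.$$

Consider instead a true component $s$ with weight $\alpha$. Its gain on the tail is at most

$$\frac m{nb}\log(1+\kappa\alpha nb)\le\frac{mL}{nb}+m\alpha.$$

On the bulk, $\tilde s/\tilde t$ has conditional mean at most $1+2\eta^2$. On a fraction $1/M$ of the bulk, $\tilde s/\tilde t-1\ge(2M-3)/5\ge M/10$. Using $\log(1+x)=x-\psi(1+x)$, and $\psi(1+x)\ge\min\{x,x^2\}/4$ for $x\ge0$, the gain on the bulk is at most

$$2\alpha\eta^2-\min\{\alpha,\alpha^2M\}/800.$$

Put $\delta=m+2\eta^2$. Then $\delta\le1/800$, $\delta\le4m\sqrt L$ and $M\ge mnb/2$. For every $\alpha$, the total gain is at most

$$\frac{mL}{nb}+\frac{200\delta^2}{M}\le\frac{6401\,mL}{nb}<\frac{mL}{n}.$$

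This completes the induction and gives $d_{TV}(P,P_k)\ge\eta/4$.

*Barron's or equal weights.* Take $M=1$ and $\eta^2=\min\{1,mL\}/200$. At a step $k/2<j\le k$ we have $8\le\alpha_jn\le32$, and some block is still untouched. Relative to $(1-\alpha_j)t_{j-1}$, the decoy for that block adds at least $mL/n$ to the tail contribution. A true component adds at most

$$\frac m{nb}\big(L+\log(1+32b)\big)\le\frac{mL}{2n}.$$

Every mixture has lifted bulk ratio $1+x\zeta$ with $0\le x\le\eta$, which contributes $\frac{1-m}2\log(1-x^2)$. The values of $x$ for the two choices differ by at most $\alpha_j\eta$. The true component's advantage on the bulk is thus at most $2\alpha_j\eta^2\le64\eta^2/n<mL/(2n)$.

A decoy is therefore chosen at each of these steps. The final weights, $2j/(k(k+1))$ or $1/k$, are nondecreasing in $j$, so these decoys carry at least half of the weight. Hence $d_{TV}(P,P_k)\ge\eta/8$. ∎

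***Proof of Theorem 2.4.*** *Greedy mixtures.* With optimal weights, the first $k-1$ gains sum to at most $\Delta$, so Theorem 2.2 gives the upper bound. For the other rules use $d_H^2\le2$.

For the lower bounds, apply Lemma 2.3 with $L=\Delta/(2m)$, and take the lifted family as $\Phi$. By part 1, some member has I-divergence at most $\Delta$. Lifting multiplies total variation distance from $P$ by $1-\lambda\ge1/2$. Since $m\sqrt L\asymp\sqrt{C\Delta/k}$ and $mL\ge1/2$, part 3 gives the claims.

*Upper bound for maximum likelihood.* We may assume $C\Delta/k<1/16$. Let $n=\lceil\sqrt{Ck/\Delta}\,\rceil$ and $\epsilon=C/n$. Then $n+1\le k$ and $\epsilon\le1/4$. Take $v$ from (3), take a component $s_0$ with $-\mathbb E\log s_0\le\Delta$, and put $u=(1-\epsilon)v+\epsilon s_0$.

By convexity, $h(u)\le3\epsilon$. We have $u\ge3/16$ where $v\ge1/4$. The remaining set has probability at most $4\epsilon$, and there we use $u\ge\epsilon s_0$. Since $\mathbb E\max\{-\log s_0,0\}\le\Delta+1$,

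$$-\mathbb E\log u\le\log(16/3)+4\epsilon\log(1/\epsilon)+\Delta+1\lesssim\Delta.$$

Let $t$ be the ratio of the maximum likelihood mixture. Divide its $k$ weighted terms, allowing zero weights, into $J=\lfloor k/(n+1)\rfloor$ groups of at least $n+1$ terms. Let $z_1,\dots,z_J$ be the group sums. Then

$$\sum_{l=1}^J\log\frac{u+t}{u+t-z_l}\le\sum_{l=1}^J\log\frac{u+z_1+\dots+z_l}{u+z_1+\dots+z_{l-1}}=\log\frac{u+t}{u}.$$

The right side has expectation $\lesssim\Delta$, so some summand on the left has expectation $\lesssim\Delta/J$. For that $l$, the function $(u+t-z_l)/2$ uses at most $k$ components with total weight at most one. Its expected logarithm is therefore at most $\mathbb E\log t$. It follows that

$$\mathbb E\log\frac{u+t}{2t}\lesssim\frac{\Delta n}{k}.$$

On the other hand,

$$\log\frac{u+t}{2t}=\frac{u-t}{2}+\psi(t)-\psi\Big(\frac{u+t}{2}\Big)\ge\frac{u-t}2+\frac{q(t)}2-6q(u).$$

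For $u\ge1/4$ this follows from convexity of $\psi$ and (1). For $u<1/4$, the left side is at least $-\log2$ and the right side is at most $-7/8$. Taking expectations gives $h(t)\lesssim h(u)+\Delta n/k\lesssim\sqrt{C\Delta/k}$.

*Lower bound for maximum likelihood.* Now let $n=\lceil\max\{C,3\sqrt{Ck/\Delta}\}\rceil$ and $m=C/(2n)\le1/2$. The sample space is $\{0\}\cup U\cup V$, with $|U|=2k$ and $|V|=n$. The target gives mass $\mu$ to each point of $U$, mass $m/n$ to each point of $V$, and the rest to $0$. We take $\mu$ sufficiently small, and $o(1)$ refers to $\mu\to0$.

Define a baseline ratio equal to $\ell=\exp(-\Delta/(4k\mu))$ on $U$ and $1/2$ on $V$. For each $x\in U\cup V$ there is one component. It raises the baseline at $x$, by $4k(1-\ell)$ if $x\in U$ and by $n$ if $x\in V$, and puts its remaining mass at $0$. Give these components $Q$-weights $1/(4k)$ and $1/(2n)$ respectively. Their mixture is $P$. By (4), the complexity is at most $1+m(n+1/2)+o(1)\le C$.

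Here I-divergence equals $\mathbb E\psi(t)$. Each point of $U$ left at baseline contributes $\Delta/(4k)+o(1)$. For an equal mixture of $j$ distinct components indexed by $U$, the raised points contribute $o(1)$, the set $V$ contributes at most $m/5$, and the point $0$ contributes at most $m/2+o(1)$. Its I-divergence is thus at most

$$(2k-j)\frac{\Delta}{4k}+0.7m+o(1).$$

For $j=1$ this is at most $\Delta$, as required.

A $k$-component mixture with $r$ components indexed by $V$ leaves at least $k+r$ points of $U$ at baseline. Comparing with $j=k$, a maximum likelihood mixture must have $r\le4km/\Delta\le2n/9$. Its ratio therefore equals $1/2$ on at least $7/9$ of $V$. Hence $h(t)\gtrsim m\asymp\min\{1,\sqrt{C\Delta/k}\}$. ∎

***Proof of Theorem 2.5.*** The inequality follows by summing Lemma 2.1 over the steps.

For the converse, take four *bulk* points of target mass $1/5$ each, *tail* points $b=1,2,\dots$ of mass $m_b=\frac35 4^{-b}$, and a point $*$ of target mass zero. The family contains all distributions on at most two points other than $*$. It also contains $\phi_0$, which equals $f$ on the bulk, satisfies

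$$\phi_0(b)=m_b\exp\big(-1-\epsilon_{\lceil b/2\rceil}^4/m_b\big),$$

and puts its remaining mass at $*$.

Let $Q$ choose a uniform bulk point $a$ and, independently, a tail point $b$ with probability $2^{-b}$. It then uses the component with mass $2^bm_b$ at $b$ and the rest at $a$. The mixture is $P$, and (4) bounds the complexity by $5$. Only $\phi_0$ has finite I-divergence from $P$, so $p_1=\phi_0$.

Write $w_j=p_j(*)$, so that $1/10\le w_1\le1/5$. We show inductively that every iterate $p$ satisfies $0<p\le f$ away from $*$, and $0<p(*)\le1/5$.

First, adding $\phi_0$ again gains nothing. Indeed, $p=\beta\phi_0+(1-\beta)r$, where $\beta>0$ and $r$ is a distribution with $r(*)=0$. Since $p\le f$, we have $\mathbb E(r/p)\ge1$. Thus $\mathbb E(\phi_0/p)\le1$, and Jensen's inequality applies.

Among components supported in a pair $S$, the unique best update sets the new density equal to $f$ on $S$. Elsewhere it multiplies $p$ by

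$$\rho=\frac{1-f(S)}{1-p(S)}\in[3/5,1].$$

This follows from nonnegativity of I-divergence on the partition consisting of the two points and their complement. The update is feasible because $p\le f$, and it preserves the induction hypothesis. With $I(x,y)=x\log(x/y)-x+y$, its gain is

$$\sum_{x\in S}I(f(x),p(x))+I(1-f(S),1-p(S)).\tag{12}$$

Since $f(b)$, $p(b)$ and $I(f(b),p(b))$ tend to zero, (12) is continuous on the compact space of sets of size at most two, with the product topology. A best step therefore exists. Its gain is positive because $p\ne f$.

Suppose that the pair $S$ used at step $j$ contains a bulk point $a$. Some tail point $b\le2j-1$ lies in none of the pairs used at steps $2,\dots,j$. For $p=p_{j-1}$ we have $p(b)\le\phi_0(b)$, so $I(f(b),p(b))\ge\epsilon_j^4$. Replacing $a$ by $b$ cannot increase (12). Hence

$$\epsilon_j^4\le I(f(a),p(a))+I(1-f(S),1-p(S)).$$

The deficits $f-p$ away from $*$ sum to $w_{j-1}$, and $I(x,y)\le(x-y)^2/y$. If $w_{j-1}\le1/10$, the right side is therefore at most $12w_{j-1}^2$. In either case $w_{j-1}\ge\epsilon_j^2/10$, so $w_j\ge3\epsilon_j^2/50$. This last bound also holds for $j=1$.

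Steps that avoid the bulk preserve the ratio of $p(*)$ to the bulk mass of $p$, and that bulk mass always lies in $[3/5,4/5]$. Let $j\le k$ be the last step whose pair meets the bulk, or $j=1$ if there is none. Then

$$d_H^2(P,P_k)\ge w_k\ge\tfrac34w_j\ge\epsilon_k^2/25.\qquad∎$$

***Proof of Lemma 2.6.*** Under $P$, let a *cell* index be uniform on $\{1,\dots,M\}$, and let $\zeta,\xi_1,\xi_2,\dots$ be fair signs, all independent. Add a point $*$ of target mass zero. Put $\xi_0=0$ and $\omega_r=1/(64r)$, and write $\mathbf 1_a$ for the indicator of cell $a$. The components have ratios

$$M\mathbf 1_a(1\pm\zeta)\qquad\text{and}\qquad M\mathbf 1_a\Big(1-\omega_r+\frac{\xi_r-\xi_{r-1}}4\Big),\quad r\ge1.$$

A component of the second kind, called the $r$th *link* of cell $a$, puts its remaining mass $\omega_r$ at $*$. Let $Q$ be uniform on the first kind. Its mixture is $P$, and its complexity is $2M$.

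We claim that before step $j$, every cell has received exactly its first $n$ or first $n+1$ links and nothing else, where $n=\lfloor(j-1)/M\rfloor$. Assume this holds at step $j$. Up to a constant, the objective is $\mathbb E\log(z+S/M)$, where $S$ is the sum of the $j$ chosen ratios and

$$0<z=\frac{\lambda j}{(1-\lambda)M}\le n+1.$$

Put $y_r=z+\sum_{i\le r}(1-\omega_i)$. Before the new component is added, the argument of the logarithm in a cell with $r$ links is $y_r+\xi_r/4$. For $r\in\{n,n+1\}$ we have $(y_r+1)\omega_{r+1}\le1/32$.

Adding the next link makes the conditional objective in this cell

$$\tfrac12\log\big(y_{r+1}^2-\tfrac1{16}\big)>\tfrac12\log\big((y_r+1)^2-\tfrac18\big).$$

Any other component for this cell gives at most $\mathbb E\log(y_r+1+Z)$. Here $Z$ is either $\xi_r/4\pm\zeta$, or $(\xi_r+\xi_i-\xi_{i-1})/4$ with $i\ne r+1$. In each case $Z$ is symmetric and $\mathbb EZ^2\ge1/8$. So

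$$\mathbb E\log(y_r+1+Z)=\tfrac12\mathbb E\log\big((y_r+1)^2-Z^2\big)\le\tfrac12\log\big((y_r+1)^2-\tfrac18\big).$$

The next link is thus the unique best choice within each cell. Its conditional gain is

$$\frac12\log\frac{y_{r+1}^2-1/16}{y_r^2-\mathbb E\xi_r^2/16}.$$

This is strictly larger for $r=n$ than for $r=n+1$, because

$$y_{n+1}^2-y_ny_{n+2}=(1-\omega_{n+1})(1-\omega_{n+2})-y_{n+1}(\omega_{n+1}-\omega_{n+2})>\tfrac1{16}.$$

This proves the claim. Consequently,

$$P_k(*)\ge\frac Mk\sum_{r\le k/M}\omega_r\ge\frac{M\log(k/M)}{64k}.$$

Finally, $d_H^2(P,P_k)\ge P_k(*)$ and $D_{K,\lambda}(P\|P_k)\ge(1-\lambda)P_k(*)$. ∎

***Proof of Theorem 2.7.*** All lower bounds follow from Lemma 2.3 and from Lemma 2.6 with $M=\lfloor C/2\rfloor$. The Hellinger upper bound in the first row is (3).

For the other upper bounds, work in the lifted family, where all ratios are at least $\lambda$. Write $D_j=D_{K,\lambda}(P\|P_j)$, so that $D_1\le L$. Consider a step from $t$ with weight $\alpha\le2/3$. Put $y=(1-\alpha)t$ and $b=\alpha N$.

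For $a>0$, the function $x\mapsto\log(1+ax)/x=\int_0^a(1+ux)^{-1}du$ is convex. Jensen's inequality for $s\,dQ$ therefore gives $\mathbb E_Q\log(1+as)\ge N^{-1}\log(1+aN)$. Using also $-(1-\alpha)\log(1-\alpha)\le\alpha$, we get

$$-\mathbb E_Q\log(y+\alpha s)\le-(1-\alpha)\log t+\alpha\Big[1-\log y-\frac1b\log\Big(1+\frac by\Big)\Big].$$

The bracket is at most $L+3$, because $y\ge\lambda/3$. If $b<1/2$, its maximum over $y>0$ occurs at $y=1-b$ and is at most $-\log(1-b)\le2b$. The greedy choice is at least as good as the $Q$-average, so

$$D_j\le(1-\alpha)D_{j-1}+\alpha\,\mathbb E\big[2\alpha N\,\mathbf 1\{2\alpha N<1\}+(L+3)\mathbf 1\{2\alpha N\ge1\}\big].\tag{13}$$

For Barron's or optimal weights, take $\alpha=2/(j+1)$. The last term in (13) is at most $2(L+3)C\alpha^2$. Hence

$$j(j+1)D_j\le(j-1)jD_{j-1}+8(L+3)C,$$

which gives $D_j\lesssim CL/j$ for every $j$.

For equal weights, take $\alpha=1/j$, multiply (13) by $j$, and sum. This gives

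$$kD_k\le\mathbb E\Big[2N(L+3)+2N\sum_{2N<j\le k}\frac1j\Big]\le2C(L+3)+2C\log(1+k/C).$$

Here we bounded the inner sum by $\log(1+k/N)$ and used that $x\log(1+k/x)$ is increasing and concave. This proves the K-divergence column. By (2) and $d_H^2\le2$, it also proves the Hellinger bounds for Barron's and equal weights.

With optimal weights, some $j$ with $\lfloor k/2\rfloor\le j<k$ satisfies

$$D_j-D_{j+1}\le\frac{2D_{\lfloor k/2\rfloor}}k\lesssim\frac{CL}{k^2}.$$

Theorem 2.2 for the lifted family, followed by (2), gives $d_H^2(P,P_k)\lesssim C\sqrt L/k$. ∎

## References

[K] Manuscript on Hellinger approximation by greedy mixtures through K-divergence. The available copy omits the title and authors.

Y. Baraud, L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae* 207.

A. R. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39.

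W. D. Brinda (2018). *Adaptive Estimation with Gaussian Radial Basis Mixtures*. PhD thesis, Yale University.

M. D. Canon and C. D. Cullum (1968). A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM Journal on Control* 6.

M. Chiu Chong, H. D. Nguyen and T. Nguyen (2024). Risk bounds for mixture density estimation on compact domains via the $h$-lifted Kullback–Leibler divergence. arXiv:2404.12586.

S. Grünewälder (2022). Compressed empirical measures (in finite dimensions). arXiv:2204.08847.

M. Jaggi (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

Z. Jia, Y. Polyanskiy and Y. Wu (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*.

L. K. Jones (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics* 20.

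T. Lardy, P. Grünwald and P. Harremoës (2023). Reverse information projections and optimal e-statistics. arXiv:2306.16646.

J. Q. Li (1999). *Estimation of Mixture Models*. PhD thesis, Yale University.

J. Q. Li and A. R. Barron (1999). Mixture density estimation. *Advances in Neural Information Processing Systems* 12.

F. Nielsen (2010). A family of statistical symmetric divergences based on Jensen's inequality. arXiv:1009.4004.

G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.
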